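# OneSketch: Tight Limits of Bi-directional Compression in Federated Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

Bi-directional compression promises that many weak clients can jointly train a model that none of them could afford to download. We determine how far this is possible. Suppose that each of $n$ clients holds one example and exchanges at most $b$ bits during all of training, counting both directions. To learn a linear classifier with margin $\gamma$ to error $\epsilon$, the least sufficient budget is
$$b=\Theta\!\left(\frac{\log^4(1/\epsilon)}{\gamma^2\log^3 n}\right).$$
This holds from polynomially many clients up to the exponential scale at which one bit suffices. For convex Lipschitz linear models, the minimax excess risk is $\Theta(1/\sqrt{b\log n})$. Both rates are attained by an algorithm, `OneSketch`, whose clients download one sketch and upload one bit. The lower bounds cover every protocol, including stateful clients and arbitrary interaction. They show that a $D$-parameter classifier cannot in general be trained by polynomially many clients unless the per-client budget is nearly $D$ bits or nearly $D$ examples. Under local privacy, a one-hidden-layer network of width $O(d)$ requires downloads of nearly $d^2$ bits. The main tool is Beckner's inequality, which we use to evaluate a communication protocol at an imaginary correlation.

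## 1 Introduction

In federated learning (FL), a server fits a model to data spread over many devices. Each device is weak, but there are millions of them. Much of the work on compression in FL tries to trade the number of devices against the resources of each.

**Constrained Clients.** When only uploads are counted, this trade works. A client can send a one-bit estimate of its gradient, and averaging over polynomially many clients removes the noise. Downloads are harder, because noise in the model passes through a nonlinear loss and becomes bias. Feng et al. (2021) proposed `Comfetch`, whose clients see only a sketch of the weights and return an equally small update. Their guarantee concerns the sketched objective and uses several sketches. They leave open a guarantee for one sketch.

Behind this lies a question about all algorithms. *If both directions are counted, how small can a client's budget be, and how much does it shrink as clients are added?* The usual bounds on total communication do not answer it, since they constrain only the product $nb$.

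In this paper we answer the question up to constant factors for margin classification and for convex linear models. More clients reduce the budget by only a power of $\log n$, and a single sketch achieves that power.

**Our contributions.** **(1)** We give an algorithm, `OneSketch`, with *one-sketch guarantees for the uncompressed objective* (Theorems 1 and 2). **(2)** We prove *matching lower bounds for all protocols*, with no assumption on the optimizer, the compressor or privacy (Theorems 3 and 5). The classification bound persists when clients hold nearly enough i.i.d. data to learn alone. Either direction can be compressed to one bit, but not both (Corollary 4). **(3)** We show that locally private clients training a network with $\Theta(d^2)$ weights must download $\Omega(d^2/\log^5 n)$ bits, although an example has only $O(d)$ bits (Theorem 6).

## 2 Preliminaries and Problem Setup

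Logarithms are natural unless a base is shown. The letters $C$ and $\kappa$ denote sufficiently large and sufficiently small positive absolute constants, which may change between occurrences.

### 2.1 Federated Learning Setup

Each of $n$ clients holds $m$ independent examples from an unknown distribution $\mathcal D$. Unless stated otherwise, $m=1$. Computation, private randomness and shared randomness are free.

The shared randomness fixes a finite binary *conversation tree* for each client. Each internal node belongs to the client or to the server, and its owner chooses the next bit. The client may use its data, and the server may use everything it has seen. The server advances the conversations in any order and then outputs a model. The protocol has **bandwidth** $b$ if all trees have depth at most $b$.

This model includes client state, local steps, error feedback and split learning. It also includes messages between clients, relayed by the server with their addresses counted.

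Let $\pi_e(\tau)$ be the probability that a client holding $e$ makes all of its own moves along the path $\tau$. A protocol is **$\alpha$-locally private** if $\pi_e(\tau)\le \exp(\alpha)\,\pi_{e'}(\tau)$ for every client, all $e,e',\tau$, and every value of the shared randomness. Among our lower bounds, only Theorem 6 assumes privacy.

### 2.2 Models

*Linear models:* Inputs satisfy $x\in\mathbb R^D$ and $\|x\|\le1$. The prediction is $\langle w,x\rangle$, with $\|w\|\le1$.

*One-hidden-layer networks:* For inputs $x',x''\in\{\pm1\}^d$ and a matrix with $\|A\|_F\le1$, put
$$f_A(x',x'')=\sum_{i=1}^d\big|(Ax'')_i+\sqrt d\,x'_i\big|-d^{3/2}=x'^\top Ax''.$$
The equality holds because $|(Ax'')_i|\le\sqrt d$. This is a ReLU network with $2d$ inputs and $2d$ hidden units.

A protocol **learns** a family of distributions to error $\epsilon$ if, for each member, with probability at least $2/3$ it outputs a classifier $h$ with $\Pr[h(x)\ne y]\le\epsilon$. The classifier may have any form.

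### 2.3 Sign Sketch

Let $g_1,g_2,\ldots$ be shared standard Gaussian vectors, and let $g'_1,g'_2,\ldots$ be independent standard Gaussian scalars. The sketch of $w$ consists of the bits
$$\sigma_j=\operatorname{sign}\big(\langle g_j,w\rangle+\sqrt{1-\|w\|^2}\,g'_j\big).$$
A client with $\|z\|\le1$ forms $\xi_j=\sqrt{\pi/2}\,\sigma_j\langle g_j,z\rangle$ (Charikar, 2002; Zandieh et al., 2024). These variables are i.i.d., with mean $t=\langle w,z\rangle$ and variance at most $2$. They are uniformly subgaussian. Hence, for an absolute $\kappa_0>0$ and all $u\ge0$, the average $\bar\xi$ of $c$ of them satisfies
$$\Pr[\pm(\bar\xi-t)\ge u]\le e^{-\kappa_0cu^2}.\tag{1}$$

## 3 Related Work

Upload compression has a developed theory of algorithms and lower bounds (Alistarh et al., 2017; Zhang et al., 2013). Bi-directional methods such as EF21-P (Gruntkowska et al., 2023) and DoCoFL (Dorfman et al., 2023) keep a full-dimensional reference model on the client, which `Comfetch` avoids.

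Two lower bounds are closest to ours. Tyurin (2025) shows that, in nonconvex optimization, the download and variance terms of the running time cannot both improve more than polylogarithmically with the number of workers. That result restricts the algorithms and uses random sparsification as the compressor. Dagan and Feldman (2020) treat margin classification with *no* downloads. They show that either the upload length or $\log n$ must be $\Omega(\gamma^{-0.39})$. We allow arbitrary interaction and obtain the whole trade-off. Our hard distribution uses their two-block, moment-matching design, with weights adapted from Špalek's (2008) dual polynomial for OR.

Our main lemma concerns the acceptance probability of a $b$-bit protocol as a function of the correlation between its inputs. It bounds the $j$-th Taylor coefficient by $O(b/j)^{j/2}$ for $j\le b$. For one-way protocols this follows from real hypercontractivity, as in Gavinsky et al. (2007). For interactive protocols, the case $j=1$ is the Gap-Hamming phenomenon (Chakrabarti and Regev, 2012; Hadar et al., 2019). Fourier-growth estimates, which control a larger quantity, give $\tilde O(b^{3/2})$ for $j=2$ and $O(b)^j$ in general (see Girish et al., 2023). We know of no earlier use of imaginary correlations for this purpose.

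The algorithm combines U-statistics (Hoeffding, 1948), the averaged perceptron (Blum et al., 1998) and one-sided Chebyshev approximation (see Kanade and Thaler, 2014). Unbiased estimates of polynomials also appear in private learning (Zheng et al., 2017; Wang et al., 2019) and in network compression (Daniely and Granot, 2019).

## 4 OneSketch

> **Algorithm 1: `OneSketch`**
>
> **Require:** sketch parameter $c$, clipping level $\Lambda$, a rule for the weight $\hat\phi$. Set $w_1=0$.
>
> **For** each client $i=1,\ldots,n$, with fresh randomness:
> 1. The server sends the sketch $\sigma_1,\ldots,\sigma_{2c}$ of $w_i$.
> 2. The client sets $z_i=y_ix_i$ (classification) or $z_i=x_i$ (convex loss). It computes $\xi_1,\ldots,\xi_{2c}$ and a scalar weight $\hat\phi_i$.
> 3. For a shared uniform $\omega_i\in\{\pm1\}^D$, the client uploads a sign $o_i$ with mean $\frac12\operatorname{clip}_{[-1,1]}(\hat\phi_i\langle\omega_i,z_i\rangle/\Lambda)$.
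> 4. The server projects $w_i+o_i\omega_i/\sqrt{Dn}$ onto the unit ball to obtain $w_{i+1}$.
>
> **Return** $w_i$ for a uniformly random $i\in[n]$.

### 4.1 Model Transmission and Download

Only the server stores the model. Each client is contacted once and receives one sketch.

**Cost Complexity.** The download is $2c$ bits.

### 4.2 Client Update

The client does not treat the sketch as an approximate model. It estimates a polynomial $F(t)=\sum_{j\le c}a_jt^j$ of the true prediction by
$$\hat F=\sum_{j\le c}a_j\binom cj^{-1}e_j(\xi_1,\ldots,\xi_c),\tag{2}$$
where $e_j$ is the elementary symmetric polynomial of degree $j$. This estimate is unbiased even when the sketch is too short to reveal the sign of $t$.

For a convex loss, $F$ approximates the derivative of the loss, and $\hat\phi=-\hat F$. For classification we use the Chebyshev polynomial $T_q$ and set
$$F(t)=\frac{T_q(1+\gamma-t)-1}{\gamma-t},\qquad 
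\hat\phi=\begin{cases}\hat F&\text{if }\bar\xi\ge-a_0,\\ R/\gamma&\text{otherwise.}\end{cases}\tag{3}$$
Here $\bar\xi$ averages $\xi_{c+1},\ldots,\xi_{2c}$. The second case controls the variance on badly misclassified examples. Appendix A specifies the parameters.

**Cost Complexity.** Given the $\xi_j$, evaluating (2) takes $O(c^2)$ arithmetic operations and $O(c)$ stored numbers.

### 4.3 Uplink and Model Update

The upload is one bit. Each of its values has probability in $[1/4,3/4]$, so the algorithm is $(\log3)$-locally private. Given the upload, the server's update takes $O(D)$ operations.

## 5 Convergence Guarantee

We use either of two assumptions.

**Assumption 1 (Margin).** Labels are signs, and some $\|w^*\|\le1$ satisfies $y\langle w^*,x\rangle\ge\gamma$ almost surely, where $0<\gamma\le1$.

**Assumption 2 (Convex and Lipschitz).** The known loss $\ell(t,y)$ is convex and $1$-Lipschitz in $t\in\mathbb R$. The output must lie in the unit ball. Excess risk is measured against the minimum of $\mathbb E\,\ell(\langle w,x\rangle,y)$ over that ball.

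Throughout, $0<\epsilon\le1/4$ and $q_0=\log(1/\epsilon)/\sqrt\gamma$.

**Theorem 1.** *Under Assumption 1, let $n\ge(\gamma\epsilon)^{-C}$. In any dimension, `OneSketch` preceded by a shared random projection learns to error $\epsilon$. Each client uploads one bit and downloads*
$$O\!\left(\frac{q_0^4}{\log^3n}\right)=O\!\left(\frac{\log^4(1/\epsilon)}{\gamma^2\log^3n}\right)$$
*bits. When $\log n\ge Cq_0$, the guarantee is achieved by a variant with no download.*

**Theorem 2.** *Under Assumption 2, let $b\ge\log n$ and $b\log n\le D\le n^{1/5}$. With bandwidth $b$, `OneSketch` has expected excess risk $O(1/\sqrt{b\log n})$.*

Both analyses accept a variance that is a small power of $n$ in exchange for removing bias. The proofs are in Appendix A.

## 6 Lower Bounds

**Theorem 3.** *Put $k=\lceil2\log_2(nm/\epsilon)\rceil+30$. Suppose that $k\le\kappa q_0$, that $D\ge6k/\gamma^2$, and that*
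$$b\le\kappa\,\frac{q_0^4}{k^3},\qquad m-1\le\kappa\gamma^2\Big(\frac{q_0}{k}\Big)^8.$$
*Then no protocol of bandwidth $b$ learns the distributions of Assumption 1 to error $\epsilon$.*

**Corollary 4.**

*(a) Let $C\log\frac1{\gamma\epsilon}\le\log n\le\kappa q_0$ and $m=1$. The least bandwidth that suffices under Assumption 1 in every dimension is $\Theta\big(\log^4(1/\epsilon)/(\gamma^2\log^3n)\big)$.*

*(b) Let $n\ge D\ge2$ and $\gamma=C\sqrt{(\log n)/D}$. If $b\le\kappa D/\log^4n$ and $m\le\kappa D/\log^9n$, then no protocol learns margin-$\gamma$ classifiers in $\mathbb R^D$ to error $1/4$.*

*Proof.* In both cases $k=\Theta(\log n)$. Part (a) combines Theorems 1 and 3. In part (b), $q_0^4=\Theta(D/k)$, and the condition $k\le\kappa q_0$ follows from $1\le m\le\kappa D/\log^9n$. ∎

*Remark.* For the task in (b), any one large resource is enough when $n$ is a large polynomial in $D$.

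- A download of $O(D)$ bits permits a one-bit upload, by Theorem 1.
- An upload of $O(D\log D)$ bits transmits a rounded example and needs no download.
- With $m=O(\gamma^{-2})$ examples, a client can make the convex loss $(1-y\langle w,x\rangle/\gamma)_+$ small by itself. One-bit uploads then estimate the mean of the local models.

**Theorem 5.** *Let $n\ge2$, $b\ge\log n$ and $D\ge Cb\log n$. For the loss $|t-y|$, every protocol of bandwidth $b$ has expected excess risk at least $\kappa/\sqrt{b\log n}$ on some distribution.*

For the networks of Section 2.2, a client can upload its example in $2d+1$ bits. A larger lower bound must therefore forbid this, as FL itself intends to do.

**Theorem 6.** *Let $d$ be even and $C\log d\le\log n\le\kappa d^{1/5}$. Consider the distributions for which some $\|A\|_F\le1$ satisfies $yf_A(x',x'')\ge1$ almost surely. Every $2$-locally private protocol that learns them to error $1/4$ has a worst-case download of $\Omega(d^2/\log^5n)$ bits per client, however long its uploads are. A download of $O(d^2/\log^3n)$ bits suffices.*

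Thus a locally private method that sends a $c\times d$ sketch at logarithmic precision, to each of polynomially many one-time clients, needs $c\ge d/\operatorname{polylog}d$ in the worst case. The proofs are in Appendices B and C.

## 7 Conclusion

When both directions are counted, adding clients reduces the necessary bandwidth only polylogarithmically. For margin classification and convex linear models, one sketch and one reply bit are optimal up to constant factors.

The lower bounds are worst-case statements, so they do not preclude strong compression on benign data. The algorithm uses shared randomness and a Gaussian sign sketch in place of a count sketch, and we have not tested it experimentally. For networks, a factor of $\log^2n$ separates the two bounds.

# Appendix

## A Proofs of Theorems 1 and 2

**Lemma 7.** *The estimator (2) satisfies $\mathbb E\hat F=F(t)$ and, with $0^0=1$,*
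$$\mathbb E\hat F^2\le\sum_{j=0}^c\Big(\frac{F^{(j)}(t)}{j!}\Big)^2\Big(\frac{2j}c\Big)^j.$$

*Proof.* A symmetric multilinear polynomial is determined by its values on the diagonal. Therefore
$$\hat F=\sum_j\frac{F^{(j)}(t)}{j!}\binom cj^{-1}e_j(\xi_1-t,\ldots,\xi_c-t).$$
The variables $e_j(\xi-t)$ are orthogonal, and they have mean zero for $j\ge1$. Their second moments are at most $\binom cj2^j$. Finally, $\binom cj\ge(c/j)^j$. ∎

**Lemma 8.** *Suppose that, given $(w_i,x_i,y_i)$, the weight $\hat\phi_i$ has mean $\phi_i$ and second moment at most $V$. Take $\Lambda=\sqrt V\,n^{1/4}$. Then every fixed $\|w^*\|\le1$ satisfies*
$$\frac1n\sum_i\mathbb E\big[\phi_i\langle w^*-w_i,z_i\rangle\big]\le4\sqrt{DV}\,n^{-1/4}.$$

*Proof.* Expand $\|w_{i+1}-w^*\|^2$ and telescope. This gives $\sum_i\langle o_i\omega_i,w^*-w_i\rangle\le\sqrt{Dn}$.

Condition on $(w_i,x_i,y_i)$ and put $X=\hat\phi_i\langle\omega_i,z_i\rangle$. Then $\mathbb E[X\omega_i]=\phi_iz_i$ and $\mathbb EX^2\le V$. Clipping at $\Lambda$ changes $X$ by at most $X^2/\Lambda$, so
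$$\big\|\mathbb E[2\Lambda o_i\omega_i]-\phi_iz_i\big\|\le\sqrt D\,V/\Lambda.$$
The average in the statement is thus at most $2\Lambda\sqrt{D/n}+2\sqrt D\,V/\Lambda$. ∎

### Proof of Theorem 1

Set $R=40/\epsilon$ and $q=\lceil\log_2(2R+2)/\sqrt\gamma\rceil=\Theta(q_0)$. Then $T_q(1+\gamma)\ge\frac12 2^{q\sqrt\gamma}\ge R+1$ and $q\ge\log(R/\gamma)$. For a parameter $k\in[\log(R/\gamma),q]$, put
$$c=\lceil q^4/k^3\rceil\ge q,\qquad a_0=\sqrt{k/(\kappa_0c)}.$$
We will use the consequence $q\le k^{3/4}c^{1/4}$ several times.

**Progress.** Let $\chi=\Pr[\bar\xi\ge-a_0]$. The two halves of the sketch are independent, so the mean weight is $\phi=\chi F(t)+(1-\chi)R/\gamma$. We have $F\ge0$ on $[-1,1]$, and hence
$$\phi\,\langle w^*-w,z\rangle\ge\phi\,(\gamma-t).$$
If $t\le0$, the right side is at least $R$. If $t>0$, then $F(t)(\gamma-t)\ge-2$, and (1) gives $1-\chi\le e^{-k}\le\gamma/R$. Therefore
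$$\phi\,\langle w^*-w,z\rangle\ge R\,\mathbf 1[t\le0]-3.\tag{4}$$

**Variance.** Fejér's identity gives
$$F(\zeta)=q+2\sum_{l=1}^{q-1}(q-l)\,T_l(1+\gamma-\zeta).$$
For a complex number $v=\cos(\alpha+i\beta)$, we have $|T_l(v)|\le e^{l|\beta|}$. Also
$$1+\beta^2/2\le\cosh\beta=\tfrac12(|v-1|+|v+1|)\le1+\operatorname{dist}(v,[-1,1]).$$
With $s=(\gamma-t)_+$, it follows that $|F(\zeta)|\le q^2e^{q\sqrt{2(s+r)}}$ whenever $|\zeta-t|\le r$.

Bound the $j$-th term of Lemma 7 by Cauchy's estimate with radius $r=4\sqrt{j/c}$. This gives
$$\mathbb E\hat F^2\le q^4e^{3q\sqrt s}\sum_{j\ge0}8^{-j}e^{6k^{3/4}j^{1/4}}\le2q^4e^{9k+3q\sqrt s},$$
where we used $6k^{3/4}j^{1/4}\le9k+j/4$.

Put $u=(-t-a_0)_+$. Then $s\le\gamma+a_0+u$, and (1) gives $\chi\le e^{-\kappa_0cu^2}$. Both $q\sqrt\gamma$ and $q\sqrt{a_0}$ are $O(k)$. By Young's inequality,
$$3q\sqrt u\le3k^{3/4}(cu^2)^{1/4}\le\kappa_0cu^2+O(k).$$
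Since $\log q=O(k)$, there is an absolute $C_1$ with
$$\mathbb E\hat\phi^2\le\chi\,\mathbb E\hat F^2+(R/\gamma)^2\le V:=e^{C_1k}.$$

The example of client $i$ is independent of $w_i$. So if $n\ge256D^2V^2$, then (4) and Lemma 8 bound the expected error of the output by $4/R=\epsilon/10$.

**Dimension.** Map all vectors by a shared Johnson–Lindenstrauss matrix with $D'=O(\gamma^{-2}\log(n/\epsilon))$ rows, and divide by $2$ (Arriaga and Vempala, 2006). Call an example *good* if its image and that of $w^*$ lie in the unit ball and have margin at least $\gamma/8$. Each example is good except with probability $\epsilon/(10^4n)$. A client whose image lies outside the ball replies with a fair coin.

With probability $0.99$, the bad examples have mass at most $\epsilon/(100n)$. In that case, with probability $0.99$, no client holds one. Apply the preceding analysis, with margin $\gamma/8$, to the distribution conditioned on good examples. By Markov's inequality, its error is at most $\epsilon/2$ with probability $0.8$. The overall error is thus at most $\epsilon$ with probability above $2/3$.

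Take $k=\min\{q,(\log n)/(4C_1)\}$. The hypothesis $n\ge(\gamma\epsilon)^{-C}$ ensures that $k$ is in its allowed range and that $n\ge256D'^2V^2$. For $\log n=O(q_0)$, the download $2c$ is as claimed.

**No download.** Take $k=c=q$, and let each client use a shared uniform string in place of the sketch. The server updates only when that string equals the true sketch. This multiplies the expected update by exactly $4^{-c}$, so the bound in Lemma 8 grows by a factor $4^c$. Hence $\log n\ge Cq_0$ suffices. ∎

### Proof of Theorem 2

We may assume that $n$ exceeds an absolute constant. Put $c=\lfloor(b-1)/2\rfloor$, $k=(\log n)/500$ and $q=\sqrt{ck}$. Then $q\le c/6$ and $q^2\le D$.

Fix $y$ and convolve $\ell(\cdot,y)$ with the probability density proportional to $(\sin(qt/4)/t)^4$. The result $\tilde\ell$ is convex and is uniformly within $O(1/q)$ of $\ell$. Its derivative $G$ is bounded by $1$ and has Fourier spectrum in $[-q,q]$. Bernstein's inequality for such functions gives $|G^{(j)}|\le q^j$ on $\mathbb R$.

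Let $F$ be the degree-$c$ Taylor polynomial of $G$ at $0$. On $[-1,1]$,
$$|F^{(j)}-G^{(j)}|\le q^j\,\frac{q^{l}}{l!},\qquad l=c+1-j.$$
For $j\le c/2$, we have $q^l/l!\le(eq/l)^l\le1$. For $j>c/2$, we have $q^l/l!\le e^q\le e^j$. Thus $|F^{(j)}|\le2(eq)^j$. The case $j=0$ also gives $|F-G|\le(e/6)^c\le1/q$.

Lemma 7 and the inequality $j^j\le e^jj!$ now yield
$$\mathbb E\hat F^2\le4\sum_j\frac{(2e^3k)^j}{j!}\le V:=4n^{1/10}.$$
By convexity, $\tilde\ell(t)-\tilde\ell(t^*)\le-F(t)(t^*-t)+2/q$ for $t,t^*\in[-1,1]$. By Lemma 8, the expected excess risk is at most
$$O(1/q)+4\sqrt{DV}\,n^{-1/4}\le O(1/q)+8n^{-1/10}=O(1/q).\qquad∎$$

## B Proofs of Theorems 3 and 5

### B.1 Protocols at imaginary correlation

A vector $u\in\{\pm1\}^d$ is *$\rho$-correlated* with $\theta\in\{\pm1\}^d$ if, given $\theta$, its coordinates are independent with means $\rho\theta_j$. Norms and the bilinear pairing on the cube use the uniform measure. For complex $\rho$, define
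$$N_\rho g(\theta)=\mathbb E_{u\text{ uniform}}\Big[g(u)\prod_j(1+\rho\theta_ju_j)\Big].$$
We use the two-point inequality of Beckner (1975) in its tensorized form. For real $0<|v|\le1$, $p=1+v^2$ and $p'=p/(p-1)$, every $g:\{\pm1\}^d\to\mathbb C$ satisfies
$$\|N_{iv}g\|_{p'}\le\|g\|_p.\tag{5}$$
At a real correlation $v$, the same inequality requires $p=1+|v|$. The gain from $|v|$ to $v^2$ is what makes our bounds tight.

**Lemma 9.** *Let $\theta$ be uniform, and let $u$ be $\rho$-correlated with it. Let $U$ consist of at most $m-1$ further vectors with fixed correlations $s_l\in[-a,a]$. All these vectors are independent given $\theta$. Let $\mathcal E$ be a disjoint union of at most $2^b$ rectangles $\{\theta\in A_\tau,\ (u,U)\in B_\tau\}$. Then the polynomial $\Phi(\rho)=\Pr[\mathcal E]$ satisfies*
$$|\Phi(\rho)|\le e^{4K|\rho|^2}\quad\text{for all complex }|\rho|\le\tfrac12,\tag{6}$$
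*where $K=b+(m-1)da^2$.*

*Proof.* First let $\rho=iv$ with $0<|v|\le1$, and put $p=1+v^2$. Given $\theta$, the density of $U$ with respect to the uniform measure is $L_U(\theta)=\prod_{l,j}(1+s_lU_{lj}\theta_j)$. Write $B_\tau^U$ for the section of $B_\tau$ at $U$. With all expectations uniform,
$$\Phi(iv)=\mathbb E_U\sum_\tau\big\langle L_U\mathbf 1_{A_\tau},\,N_{iv}\mathbf 1_{B_\tau^U}\big\rangle.$$
Hölder's inequality and (5) give the first line below. The second uses concavity of $x^{1/p}$ and the disjointness of the rectangles.
$$\begin{aligned}|\Phi(iv)|&\le\mathbb E_U\sum_\tau\Big(\mathbb E_{\theta,u}\big[L_U(\theta)^p\,\mathbf 1_{A_\tau}(\theta)\,\mathbf 1_{B_\tau^U}(u)\big]\Big)^{1/p}\\&\le2^{b(1-1/p)}\,(\mathbb EL^p)^{1/p}.\end{aligned}$$
Since $\mathbb EL=1$, Jensen's inequality under the density $L$ gives
$$\mathbb EL^p\le(\mathbb EL^2)^{p-1}\le e^{v^2(m-1)da^2}.$$
Thus $|\Phi(iv)|\le e^{Kv^2}$. This also holds for $v=0$.

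Now let $\rho=s+it$ with $|\rho|\le1/2$. Put $v=t/(1-|s|)$, so that $|v|\le2|\rho|\le1$. In each coordinate,
$$1+\rho\theta_ju_j=|s|\big(1+\operatorname{sign}(s)\theta_ju_j\big)+(1-|s|)\big(1+iv\theta_ju_j\big).$$
Expand the product over $j$. This amounts to selecting each coordinate independently with probability $|s|$. On selected coordinates, $(\theta_j,u_j,U_{\cdot j})$ has a true probability distribution, and we condition on its value. The restriction of $\mathcal E$ to the other coordinates is still a disjoint union of at most $2^b$ rectangles. Hence $\Phi(\rho)$ is an average of quantities to which the first part applies, each of modulus at most $e^{Kv^2}$. ∎

**Lemma 10.** *Let a polynomial $\Phi$ satisfy (6). Let $P_+,P_-$ be distributions on $[-a,a]$ with equal moments up to order $k$. If*
$$a\le1/4\quad\text{and}\quad16Ka^2\le k/4,\tag{7}$$
*then $|\mathbb E_{P_+}\Phi-\mathbb E_{P_-}\Phi|\le2^{1-k/2}$.*

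*Proof.* Cauchy's estimate at radius $2a$ bounds the $j$-th coefficient by $e^{k/4}(2a)^{-j}$. Terms of degree at most $k$ cancel. The others contribute at most $2e^{k/4}\sum_{j>k}2^{-j}\le2^{1-k/2}$. ∎

**Lemma 11.** *Let $\theta$ be uniform. Suppose each client's data is a fixed function of at most $m$ vectors correlated with $\theta$. All vectors are independent given $\theta$ and their correlations. Fix all correlations but one in $[-a,a]$. Assume (7), with $K$ as in Lemma 9 and $P_\pm$ as in Lemma 10. For a protocol of bandwidth $b$, changing the law of the remaining correlation from $P_+$ to $P_-$ changes the joint law of $\theta$ and the output by at most $2^{1-k/2}$ in total variation.*

*Proof.* Let the affected client hold $(u,U)$. Write every vector of the other clients as the coordinatewise product of $\theta$ and independent noise. Fix this noise and all randomness of the protocol.

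The server and the other clients together are now a deterministic party with input $\theta$. The inputs that reach a given leaf of the affected client's tree form a rectangle. On that rectangle, the output is a function of $\theta$. So every event about $\theta$ and the output has the form required by Lemma 9. Apply Lemma 10 and average over what was fixed. ∎

### B.2 Classification

**Lemma 12.** *Let $\lambda=\frac1{4\pi}\log\frac1{3\epsilon}$, which is $\Theta(\log(1/\epsilon))$. Let $k\ge\lambda$ be an integer, let $\rho_0>0$, and put $a=3\rho_0k^2/\lambda^2$. There are distributions $P_+$ on $[\rho_0,a]$ and $P_-$ on $[-\rho_0,a]$ with equal moments up to order $k$ and*
$$P_+(\{\rho_0\})\,P_-(\{-\rho_0\})\ge3\epsilon.$$

*Proof.* Take the nodes $t_j=\rho_0(1+2j^2/\lambda^2)\le a$ for $0\le j\le k$. By Lagrange interpolation, every polynomial $f$ of degree at most $k$ satisfies $f(-\rho_0)=\sum_j\ell_jf(t_j)$. The first coefficient is
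$$\ell_0=\prod_{i=1}^k\Big(1+\frac{\lambda^2}{i^2}\Big)\in[1,S],\qquad S=\frac{\sinh\pi\lambda}{\pi\lambda}.$$
For $j\ge1$,
$$|\ell_j|=\frac{\lambda^2}{j^2}\prod_{\substack{1\le i\le k\\i\ne j}}\frac{i^2+\lambda^2}{|i^2-j^2|}\le\frac{\lambda^2S}{j^2}\cdot\frac{2(k!)^2}{(k-j)!\,(k+j)!}\le\frac{2\lambda^2S}{j^2}.$$
Write $\ell_j^\pm$ for the positive and negative parts. Since $\sum_j\ell_j=1$,
$$Z:=\sum_j\ell_j^+=1+\sum_j\ell_j^-\le1+\tfrac{\pi\lambda}3\sinh\pi\lambda\le e^{2\pi\lambda}.$$
Put $P_+=Z^{-1}\sum_j\ell_j^+\delta_{t_j}$ and $P_-=Z^{-1}\big(\delta_{-\rho_0}+\sum_j\ell_j^-\delta_{t_j}\big)$. Their moments agree up to order $k$. The product of the two masses is at least $Z^{-2}\ge3\epsilon$. ∎

**Proof of Theorem 3.** Apply Lemma 12 with $\rho_0=3\gamma$, so that $a=O(k^2/q_0^2)$. Put $d=\lceil2k/\gamma^2\rceil$, and note that $2d\le D$. For small $\kappa$, the hypotheses give $a\le1/4$, and they make each of $16ba^2$ and $16(m-1)da^4$ at most $k/8$. Thus (7) holds.

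Draw $\theta=(\theta^0,\theta^1)$ uniformly from $\{\pm1\}^{2d}$. For $j\in\{0,1\}$, define $\mathcal D^j_\theta$ as follows.

1. Draw $s_j\sim P_+$, $s_{1-j}\sim P_-$ and a uniform sign $y$, independently.
2. Independently for $l=0,1$, draw $u^l$ that is $s_l$-correlated with $\theta^l$.
3. Output $x=y(u^0,u^1)/\sqrt{2d}$, padded with zeros, and the label $y$.

*Both distributions almost satisfy Assumption 1.* Since $s_j\ge3\gamma$, Hoeffding's inequality gives $\langle u^j,\theta^j\rangle\ge2\gamma d$ except with probability $e^{-d\gamma^2/2}\le2^{-k}$. On this event, the unit vector $\theta^j/\sqrt d$ placed in block $j$ has margin at least $\gamma$. Conditioning on the event changes $\mathcal D_\theta^j$ by at most $2^{-k}$ in total variation.

*No classifier suits both.* The component $(s_0,s_1)=(\rho_0,-\rho_0)$ of $\mathcal D^0_\theta$ has weight at least $3\epsilon$. So does the component $(-\rho_0,\rho_0)$ of $\mathcal D^1_\theta$. Negating the label maps the first component to the second. Hence the errors of any classifier satisfy $\operatorname{err}_0+\operatorname{err}_1\ge3\epsilon$.

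*The protocol cannot tell them apart.* Pass from $\mathcal D^0_\theta$ to $\mathcal D^1_\theta$ in $2nm$ steps, changing the law of one block of one example at a time. For a step in block $l$, condition on the labels, on $\theta^{1-l}$, on all vectors in block $1-l$, and on all other correlations. Lemma 11 then applies. The two joint laws of $\theta$ and the output are therefore within $2nm\cdot2^{1-k/2}<1/100$ in total variation.

Suppose the protocol learns. On $\mathcal D^j_\theta$ it then achieves $\operatorname{err}_j\le\epsilon+2^{-k}<3\epsilon/2$ with probability at least $2/3-nm2^{-k}$. These two events are disjoint. So the joint laws are more than $1/4$ apart, a contradiction. ∎

### B.3 Convex losses

**Proof of Theorem 5.** Put $k=2\lceil\log_2n\rceil+30$ and $a=\frac18\sqrt{k/\max\{b,k\}}$. Then (7) holds with $K=b$.

The best uniform approximation of $|s|$ on $[-1,1]$ by polynomials of degree $k$ has error $\Theta(1/k)$. By duality, there are distributions $P_\pm$ on $[-a,a]$ with equal moments up to order $k$ and
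$$\mathbb E_{P_\pm}|s|=\mu\pm\Delta,\qquad0\le\mu\le a,\qquad\Delta=\Omega(a/k)=\Omega\big(1/\sqrt{b\log n}\big)$$
(Cai and Low, 2011, Lemma 1).

Draw $\theta\in\{\pm1\}^D$ uniformly. An example has a uniform label $y\in\{0,1\}$ and input $x=u/\sqrt D$, where $u$ is $s$-correlated with $\theta$. If $y=1$, set $s=\mu$. If $y=0$, draw $s\sim P_\pm$.

For $\|w\|\le1$, put $\alpha=\langle w,\theta\rangle/\sqrt D$. Given $s$, the prediction has mean $\alpha s$ and variance at most $1/D$. Up to an error of $D^{-1/2}$, twice the risk is therefore
$$1-\alpha\mu+|\alpha|(\mu\pm\Delta).$$
For every $\alpha$, these two expressions sum to at least $2$. The first equals $1$ at $\alpha=0$, and the second equals $1-\Delta$ at $\alpha=1$. So the two excess risks of any $w$ sum to at least $(\Delta-4D^{-1/2})/2\ge\Delta/4$.

Condition on the labels and apply Lemma 11 at most $n$ times, as in the previous proof. The two joint laws of $\theta$ and the output are within $1/2$ in total variation. One of the two expected excess risks is thus at least $\Delta/16$, and this remains true for some fixed $\theta$. ∎

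## C Proof of Theorem 6

For the upper bound, the features $x'x''^\top/d$ have unit norm and margin $1/d$. Apply Theorem 1, whose algorithm is $(\log3)$-locally private.

For the lower bound, suppose every client downloads at most $b\le\kappa d^2/\log^5n$ bits. Put $h=d/2$ and $k=\lceil2\log_2(4n)\rceil+30$. We may assume that $k^5/h$ is below a small absolute constant. The first lemma shows that a short message about a matrix reveals little about almost every matrix–vector product from a suitable list.

**Lemma 13.** *There is a list $\mathcal V$ of vectors in $\{\pm h^{-1/2}\}^h$ with the following property. Let $W$ be an $h\times h$ standard Gaussian matrix, and let $M(W)$ take at most $2^{b+1}$ values. Let $f_{\mu,v}$ be the density of $\operatorname{sign}(Wv)$ given $M=\mu$, with respect to the uniform measure. For $\beta=Ck(1+b/h)$ and an independent uniform $v\in\mathcal V$,*
$$\Pr\big[f_{M,v}(\operatorname{sign}(Wv))>2^\beta\big]\le2^{1-k}.$$

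*Proof.* Draw $2^kh$ vectors independently and uniformly, and put $r=\lceil h/k\rceil$. The list has at most $(ek2^k)^r\le e^{6h}$ sublists of size $r$. For a large absolute $C_0$, an $h\times r$ random sign matrix has squared operator norm above $C_0h$ with probability at most $e^{-7h}$. So we can fix a list in which every $r$ vectors have Gram matrix at most $C_0I$.

We use Theorem 1 of Chen et al. (2015) in the following form. Let $X_1,\ldots,X_r$ be jointly Gaussian vectors with standard marginals and joint covariance at most $C_0I$. Then, for measurable sets $E_i$,
$$\Pr[X_i\in E_i\text{ for all }i]\le\prod_i\Pr[X_i\in E_i]^{1/C_0}.$$

Each set $E_{\mu,v}=\{f_{\mu,v}>2^\beta\}$ has uniform measure at most $2^{-\beta}$. Consider the event that, for some $\mu$, at least $r$ members of the list satisfy $\operatorname{sign}(Wv)\in E_{\mu,v}$. By a union bound, its probability is at most
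$$2^{b+1}e^{6h}\,2^{-\beta r/C_0}\le2^{-k}.$$
Outside this event, a uniform $v$ satisfies $\operatorname{sign}(Wv)\in E_{M,v}$ with probability at most $r/(2^kh)\le2^{-k}$. ∎

**The distributions.** Apply Lemma 12 with $\epsilon=1/4$ and $\rho_0=C\sqrt{k/h}$. Then $a^2=O(k^5/h)$, so (7) holds with $K=\beta$ when $\kappa$ is small.

Let $\theta=(W^0,W^1)$ be two independent standard Gaussian matrices. To define $\mathcal D^j_\theta$, draw $s_0,s_1,y$ as in Section B.2. Draw $v^0,v^1$ independently and uniformly from $\mathcal V$, and let $u^l$ be $s_l$-correlated with $\operatorname{sign}(W^lv^l)$. The example is
$$x'=y(u^0,u^1),\qquad x''=\sqrt h\,(v^0,v^1),\qquad\text{with label }y.$$
As before, every classifier has $\operatorname{err}_0+\operatorname{err}_1\ge3/4$.

Given $s_j$ and $v^j$, the quantity $\langle u^j,W^jv^j\rangle$ is a sum of $h$ independent subgaussian variables. Each has mean $s_j\sqrt{2/\pi}\ge\rho_0/2$. So, except with probability $2^{-k}$ over $\theta$ and the example, we have $\langle u^j,W^jv^j\rangle\ge\rho_0h/4$ and $\|W^j\|_F\le2h$. Let $A$ equal $W^j/\|W^j\|_F$ in diagonal block $j$ and zero elsewhere. On this event,
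$$yf_A(x',x'')\ge\rho_0\sqrt h/8\ge1.$$
By Markov's inequality, with probability at least $1-2^{-k/2}$ over $\theta$, the distribution $\mathcal D^j_\theta$ is within $2^{-k/2}$ of one allowed by the theorem. As in Section B.2, a successful learner would make the two joint laws of $\theta$ and the output more than $1/4$ apart.

**One hybrid step.** Change the law of one client's correlation in block $l$ from $P_+$ to $P_-$. Write $W=W^l$. Fix all randomness except $W$, that client's triple $(s_l,v^l,u^l)$, and its private coins. For the other clients, this means fixing their vectors $v$ and their multiplicative noise. The rest of the system is then a deterministic party with input $W$.

Fix an event about $\theta$ and the output. Let this party talk to a dummy client that holds a fixed example $e_0$, producing a path $\tau$. The true probability of the event equals the expectation of its indicator in the dummy run, multiplied by $\pi_e(\tau)/\pi_{e_0}(\tau)$, where $e$ is the real example. By privacy, this ratio is at most $\exp(2)<8$.

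Now fix the dummy's coins. At most $2^b$ paths remain possible. The path and the indicator together form a message $M(W)$ with at most $2^{b+1}$ values. At correlation $\rho$, the weighted expectation is
$$8\,\mathbb E_{M,v}\langle N_\rho f_{M,v},\,g_{M,v}\rangle$$
for some functions $g_{\mu,v}$ with values in $[0,1]$ that do not depend on $\rho$.

Replace $f$ by $\tilde f=f\,\mathbf 1[f\le2^\beta]$. By Lemma 13, this changes the expression by at most $8\cdot2^{1-k}$ for real $\rho\in[-1,1]$. For complex $|\rho|\le1/2$, Parseval's identity and real hypercontractivity (O'Donnell, 2014, Chapter 9) give
$$|\langle N_\rho\tilde f,g\rangle|\le\|N_{|\rho|}\tilde f\|_2\le\|\tilde f\|_{1+|\rho|^2}\le2^{\beta|\rho|^2}.$$
The last step uses $0\le\tilde f\le2^\beta$ and $\mathbb E\tilde f\le1$. Thus the polynomial $\mathbb E_{M,v}\langle N_\rho\tilde f_{M,v},g_{M,v}\rangle$ satisfies (6) with $K=\beta$.

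By Lemma 10, the step changes the probability of the event by at most $8(2^{1-k/2}+2^{2-k})\le2^{5-k/2}$. All $2n$ steps together change the joint law by at most $2n\cdot2^{5-k/2}<1/100$. This contradicts the separation of $1/4$. ∎
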